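# Parallel Convex Hulls under Noisy Primitive Operations: Exclusive Reads, Higher Dimensions, and Output-Sensitive Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every geometric test made by an algorithm errs independently with probability at most a constant $p<1/2$. Goodrich and Sridhar showed that 2D and 3D convex hulls can still be computed with high probability in $O(\log n)$ span and $O(n\log n)$ work on a CREW PRAM. We strengthen this result with two randomized algorithms for the weaker EREW PRAM. Both take $n$ points in general position in a fixed dimension $d$.

The first succeeds with high probability in $O(\log n)$ span and $O(n^{\lfloor d/2\rfloor}\log n)$ work. It uses bounded-degree algebraic tests for $d\le3$ and only orientation tests for $d\ge4$. For these primitives, its work is optimal when $d=2$ or $d$ is odd.

The second uses algebraic tests and is sensitive to the number $h$ of hull vertices. If $d\le 3$, or if $h\le n^\alpha$ for a constant $\alpha>0$, it finds the hull in $O(n\log(h/\delta))$ work with probability $1-\delta$, for any $2^{-n}\le\delta\le1/4$. We prove a matching lower bound. Its span is $O(\log n)$ when $\delta\le\min\{1/h,1/\log n\}$, and $O(\log n\log\log n\log^*n)$ in general.

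## 1 Introduction

A geometric algorithm learns about its input through Boolean primitives, such as orientation tests. When these are unreliable, we can repeat each one $\Theta(\log n)$ times and take a vote. This multiplies the work by $\log n$. Even if the repetitions run in parallel, counting the votes multiplies the span by $\log\log n$. In this paper, we ask how much of this overhead is needed for convex hulls. Throughout, $d\ge2$ is fixed and $k=\lfloor d/2\rfloor$.

**Related Prior Work.** Feige, Raghavan, Peleg, and Upfal [11] studied searching and sorting with noisy comparisons. Eppstein, Goodrich, and Sridhar [9] gave sequential noise-tolerant algorithms for many geometric problems. The closest work to ours is by Goodrich and Sridhar [14], who compute 2D and 3D hulls in $O(\log n)$ span and $O(n\log n)$ work with high probability (w.h.p.). Their algorithms use concurrent reads, and they name higher dimensions as a direction for further work.

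Without noise, Reif and Sen [18] gave an optimal randomized CREW algorithm in 3D. Amato, Goodrich, and Ramos [1] achieved $O(\log n)$ span and $O(n\log n+n^k)$ work on a randomized EREW PRAM. Output-sensitive algorithms are known both sequentially [2, 6] and in parallel [1, 12]. With noise, Groz, Mallmann-Trenn, Mathieu, and Verdugo [15] compute a *skyline* of size $h$ in fixed dimension with $O(n\log(h/\delta))$ comparisons.

**Our Results.** The table compares bounds for success w.h.p. on inputs in general position.

| Result | Setting | Machine | Span | Work |
|---|---|---|---|---|
| [14] | $d\le3$ | CREW | $O(\log n)$ | $O(n\log n)$ |
| [1] with repetition | any $d$ | EREW | $O(\log n\log\log n)$ | $O(n\log^2n+n^k\log n)$ |
| Theorem 6 | any $d$ | EREW | $O(\log n)$ | $O(n^k\log n)$ |
| Theorem 8 | any $d$, $h\le n^\alpha$ | EREW | $O(\log n)$ | $O(n\log n)$ |

For $d\le3$, Theorem 6 attains the bounds of [14] without concurrent reads. Like the 3D algorithm of [14], it uses randomization and algebraic tests; it does so in 2D as well. For $d\ge4$ it uses only orientation tests. Theorem 9 shows that, with these tests, its extra $\log n$ factor in work is necessary in every odd dimension.

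For $d\le3$ or $h\le n^\alpha$, Theorem 8 gives work $O(n\log(h/\delta))$ with probability $1-\delta$, without knowing $h$. Theorem 9 shows that this is optimal for all primitives of bounded arity. For example, if $h\le\log n$ and $\delta=1/\log n$, we obtain $O(n\log\log n)$ work and $O(\log n)$ span.

Three ingredients drive Theorem 6. The first is a recursion that needs no pruning. The second is a decomposition that preserves proofs that a point is not a vertex, which makes failure sweeping cheap. The third is a way to run many noisy searches without concurrent reads.

## 2 Preliminaries

**Noisy Geometric Primitives.** The input is a set $P$ of $n>d$ points in $\mathbb R^d$, no $d+1$ of them on a hyperplane. We access coordinates only through tests. An *orientation test* gives the orientation of $d+1$ input points. An *algebraic test* asks whether a bounded-degree polynomial in the coordinates of $O(1)$ input points is positive.

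Calls err independently. The error probability may depend on the test and its arguments, but it is at most a known constant $p<1/2$. Operations on indices are exact. As in [14], span is the number of parallel steps and work is the number of operations performed. Processors can draw random integers in unit time, and we omit routine roundings.

**Hulls and Witnesses.** Vertices and facets of a set $Y$ are those of $\operatorname{conv}Y$. We identify a facet with its $d$ points, and we call its $(d-1)$-subsets *ridges*. There are $O(|Y|^k)$ facets [16]. Computing the hull means listing them.

For a facet $f$, let $\operatorname{cap}(f)$ be its closed outer halfspace. A point is *beyond* $f$ if it is interior to this halfspace, and *beneath* $f$ if it is outside it. A *witness* for a point $q$ is a set of $d+1$ other points whose simplex contains $q$. A *solution* for $Y$ consists of its facets and a witness in $Y$ for each of its non-vertices.

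**Bulk Steps.** For a size parameter $m$, "w.h.p. in $m$" means with failure probability at most $m^{-c}$, for any prescribed constant $c$ and all large $m$. Hidden constants may depend on $d$, $p$, and $c$. A *reliable test* is the majority of $\Theta(\log m)$ parallel repetitions. It has span $O(\log\log m)$ and is correct w.h.p.

A *bulk step* on $N\le m^{O(1)}$ records is one of the following:

- a sort on integer keys [7], a prefix sum, or a segmented broadcast;
- a simultaneous table lookup, implemented by sorting and broadcasting;
- a computation of connected components [4];
- $O(1)$ reliable tests per record.

Each takes $O(\log m)$ span and $O(N\log m)$ work on an EREW PRAM. Prefix sums, broadcasts, and compaction need only $O(N)$ work. *Brute force* finds a solution for $r$ points with $O(1)$ bulk steps on $O(r^{d+2})$ records, using orientation tests.

A procedure reports failure if its data are malformed or if an array or step count exceeds its stated bound. Thus the bounds in Sections 3 and 4 hold in the worst case. All memory accesses are exclusive regardless of the answers to tests.

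## 3 Failure Sweeping with Witnesses

In failure sweeping [12, 14], a recursive call checks the answers of its children at its own confidence level and recomputes those that are wrong. For hulls, the children overlap, so their total size grows by a constant factor at each level. The 3D algorithms of [14, 18] prune the subproblems to stop this growth.

We allow the growth. A problem of size $m$ will be split into problems of sizes $m_Z\le m^{2\varepsilon}$ with $\sum m_Z^k\le Cm^k$, where **$C$ does not depend on $\varepsilon$**. Then

$$\sum m_Z^k\log m_Z\le 2\varepsilon C\,m^k\log m,$$

so the work decreases geometrically once $\varepsilon$ is small.

To check a child, we use a version of the convexity test of Mehlhorn et al. [17].

**Lemma 1.** *Let $\mathcal F$ be a list of distinct $d$-subsets of $P$. With $O(1)$ bulk steps on $O(|\mathcal F|)$ records and only orientation tests, we can decide w.h.p. whether $\mathcal F$ is the facet list of $\bigcup\mathcal F$.*

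*Proof.* See Appendix A. ∎

To check a claimed solution for $Y$, we verify that it uses only points of $Y$, apply Lemma 1, and test a witness for each point outside $\bigcup\mathcal F$. Since a vertex has no witness, this accepts exactly the correct solutions. It involves $O(|Y|^k)$ records.

The next lemma combines the answers of the children.

**Lemma 2.** *Suppose we know the vertex set of $Y$ and have $N\le m^{O(1)}$ candidate $d$-subsets of $Y$ that include all its facets. Using orientation tests, we can extract the facets in $O(\log m)$ span and $O(N\log m)$ work, w.h.p. in $m$.*

*Proof.* See Appendix A. ∎

## 4 A Randomized Convex Hull Algorithm for EREW PRAM

**Outline of Our Algorithm.** We take a sample of about $m^{1-\varepsilon}$ points and use its facets to form overlapping subsets, called cells. We solve the cells recursively, sweep for failures, and apply Lemma 2.

**Cells.** Our cells are a variant of the bottom-vertex decomposition used in geometric sampling [1, 6]. Let $B\subseteq R\subseteq X$ with $|B|=d+1$. For each nonempty subset $\varphi$ of a facet of $R$, let $f(\varphi)$ be a facet containing $\varphi$ whose cap has the fewest points of $X$.

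For each facet $f$ of $R$ and each ordering $v_1,\dots,v_d$ of its points, put $f_j=f(\{v_1,\dots,v_j\})$. The corresponding *cell of $R$ in $X$* is

$$Z=B\cup\bigcup_{j=1}^d\bigl(\operatorname{cap}(f_j)\cap X\bigr).$$

Its *cone* is generated by the outer normals of $f_1,\dots,f_d$. Each facet $f$ gives $d!$ cells. By the choice of the $f_j$, each satisfies

$$|Z|\le(d+2)\,|\operatorname{cap}(f)\cap X|.\tag{1}$$

Given the facets and their caps in $X$, the cells are built with $O(1)$ bulk steps on $O(\sum|Z|)$ records.

**Lemma 3.** *Let $R\subseteq Y\subseteq X$.*

*(a) The outer normal of each facet $g$ of $Y$ lies in the cone of some cell. Every such cell contains $\operatorname{cap}(g)\cap X$, and hence $g$.*

*(b) If $q\in X$ is interior to $\operatorname{conv}Y$ but not to $\operatorname{conv}R$, then some cell $Z$ contains $q$, and $q$ has a witness in $Z\cap Y$.*

*Proof.* First, the cones cover all directions. Any $u$ lies in the normal cone of some vertex $v_1$ of $R$. Subtract from $u$ the largest multiple of the normal of $f(\{v_1\})$ that keeps it in this closed, pointed cone. The remainder lies on the relative boundary, hence in the normal cone of an edge $\{v_1,v_2\}$. Continuing up to a facet writes $u$ as a nonnegative combination of the normals $u_1,\dots,u_d$ of one cell.

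Next, suppose that $u\ne0$ lies in the cone of $Z$. Then

$$x\in X\ \text{ and }\ \langle u,x\rangle\ge\max_{r\in R}\langle u,r\rangle\quad\Longrightarrow\quad x\in Z.\tag{2}$$

Indeed, $\langle u,x-v_1\rangle\ge0$, so $\langle u_j,x-v_1\rangle\ge0$ for some $j$. Since $v_1\in f_j$, this puts $x$ in $\operatorname{cap}(f_j)$. Taking $u$ to be the normal of $g$ proves (a).

For (b), let $o$ be the centroid of $B$. Minimize $\tau$ over $(u,\tau)$ subject to

$$\langle u,q-o\rangle=1,\qquad \langle u,r-q\rangle\le0\ \ (r\in R),\qquad \langle u,y-q\rangle\le\tau\ \ (y\in Y\setminus\{q\}).$$

This program is feasible because $o$ is interior to $\operatorname{conv}R$ and $q$ is not. Every feasible $\tau$ is positive because $q$ is interior to $\operatorname{conv}Y$. Hence there is an optimum $(u,\tau)$ with $\tau>0$.

Duality gives multipliers $a_y,b_r\ge0$, supported on tight constraints, and a number $\nu$, such that $\sum a_y=1$ and

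$$\sum a_y(y-q)+\sum b_r(r-q)+\nu(o-q)=0.$$

The inner product with $u$ gives $\nu=\tau>0$. Expand $o$ as the average of $B$ and drop the terms $q-q$. This shows that $q$ is a convex combination of other points, each of which is tight or belongs to $B$.

Every tight point $x$ has $\langle u,x\rangle\ge\langle u,q\rangle\ge\max_R\langle u,r\rangle$. By (2), a cell whose cone contains $u$ contains all these points and $q$. Carathéodory's theorem and general position give the witness. ∎

**Splitting a Problem.** For $d\le3$, finding the caps requires a batched noisy search. The *sign vector* of a point records its side of each given hyperplane, with $0$ for incidence.

**Lemma 4.** *There is a constant $a=a(d,p)\ge1$ with the following property for every fixed $0<\beta\le1/a$. Suppose we have $M\le m$ input points and at most $m^\beta$ hyperplanes spanned by input points. Using algebraic tests, we can build a table of $O(m^{a\beta})$ sign vectors and give each point a pointer to its own. This takes $O(\log m)$ span and $O(M\log m+m^{a\beta})$ work on an EREW PRAM, w.h.p. in $m$.*

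**Lemma 5.** *There is a constant $C$, depending only on $d$, with the following property for every fixed $0<\varepsilon\le1/4$. Given $S$ with $d<|S|\le m$, we can compute, w.h.p. in $m$, sets $B\subseteq R\subseteq S$, the cells of $R$ in $S$, and witnesses for all points of $S$ interior to $\operatorname{conv}R$. The numbers $m_Z=|Z|+m^\varepsilon$ satisfy*

$$m_Z\le m^{2\varepsilon}\qquad\text{and}\qquad\sum_Zm_Z^k\le Cm^k.$$

*The span is $O(\log m)$ and the work is $O(m^k\log m)$, with hidden constants that may depend on $\varepsilon$. For $d\ge4$, only orientation tests are used.*

*Proofs.* See Appendix B. ∎

**High-Probability Bounds.** We can now assemble the algorithm.

**Theorem 6.** *Fix $d\ge2$ and let $2^{-n}\le\delta\le1/4$. With noisy primitives, a randomized EREW PRAM can compute the hull of $n$ points in general position in $\mathbb R^d$, with probability at least $1-\delta$, in $O(\log n)$ span and $O(n^{\lfloor d/2\rfloor}\log(n/\delta))$ work. It uses algebraic tests for $d\le3$ and only orientation tests for $d\ge4$.*

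*Proof.* Put $\varepsilon=\min\{1/(4C),1/(2d+4)\}$ and fix any integer $c\ge(k+1)/\varepsilon$. We show by induction that a solution for $S$, where $|S|\le m$, can be found with failure probability at most $m^{-c}$.

Below a large constant $m_0$, use brute force with enough repetitions. Otherwise proceed as follows.

1. Apply Lemma 5.
2. Solve all cells $Z$ in parallel, with size parameters $m_Z$.
3. Check each answer with tests that are reliable in $m$. Report failure if more than $c$ are rejected. Otherwise recompute the rejected cells by brute force.
4. Keep one witness for each point that received any. Apply Lemma 2, taking the remaining points as the vertices and the facets of all cells as the candidates.

By Lemma 3 with $X=Y=S$, every non-vertex receives a witness in Steps 1–3, and every facet of $S$ is a candidate. So Step 4 is correct.

Given the cells, the recursive calls are independent. There are at most $Cm^{k-\varepsilon k}\le m^k$ of them, and each fails with probability at most $m^{-\varepsilon c}\le m^{-k-1}$. The probability that more than $c$ fail is therefore at most $(m^k\cdot m^{-k-1})^{c+1}=m^{-c-1}$. We set the constants so that all other operations of this call fail with total probability at most $m^{-c-1}$. This completes the induction.

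Each brute-force computation involves $O(m^{2\varepsilon(d+2)})=O(m)$ records. Checking and combining involve $O(\sum|Z|^k)=O(m^k)$ records. So the nonrecursive work is at most $A\,m^k\log m$ for a constant $A$. If the children satisfy $W(m_Z)\le 2A\,m_Z^k\log m_Z$, then

$$W(m)\le A\,m^k\log m+2A\cdot2\varepsilon C\,m^k\log m\le2A\,m^k\log m.$$

The span satisfies $T(m)\le T(m^{2\varepsilon})+O(\log m)$, so it is $O(\log m)$.

Finally, run $L=O(1+\log(1/\delta)/\log n)$ independent copies with $m=n$. At least half of them fail with probability at most $(2n^{-c/2})^L\le\delta$. Take the bitwise majority of the sorted, padded facet lists. This costs $O(Ln^k\log n)$ work and, since $L=O(n)$, $O(\log n)$ span. ∎

## 5 An Output-Sensitive Convex Hull Algorithm for EREW PRAM

**Discarding Interior Points.** Suppose that the hull has few facets. Rays from an interior point through a few random input points then hit facets whose points enclose most of the input. We find these facets by Clarkson's reweighting method [5] and discard the enclosed points.

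**Lemma 7.** *There are constants $\alpha_0>0$ and $K_0$ with the following property. Let $A\subseteq P$ have $N$ points, and let $K$ be an integer with $K_0\le K\le N^{\alpha_0}$. In $O(\log N)$ span, an EREW procedure using algebraic tests either aborts or returns a subset of at most $N/K$ points of $A$. Moreover:*

*(i) Its work is always $O(N\log N)$, and is $O(N\log K)$ except with probability $O(1/K)$.*

*(ii) For each vertex of $A$, the probability of returning a set that omits it is $O(K^{-2})$.*

*(iii) If $A$ has at most $K$ vertices, it aborts with probability $O(1/K)$.*

*Proof.* See Appendix C. ∎

**Guessing the Output Size.** We apply Lemma 7 repeatedly, and we guess $h$ by squaring, as in [2, 15]. Put $\alpha=\alpha_0/(2k)$.

**Theorem 8.** *Fix $d\ge2$ and let $2^{-n}\le\delta\le1/4$. Let $P\subset\mathbb R^d$ be $n$ points in general position with an unknown number $h$ of vertices, and suppose that $d\le3$ or $h\le n^\alpha$. Put*

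$$\lambda=\log\Bigl(2+\frac{\log h}{\log(1/\delta)}\Bigr).$$

*With probability at least $1-\delta$, a randomized EREW algorithm using noisy algebraic tests outputs the hull in $O(n\log(h/\delta))$ work and $O(\lambda\log n\log^*n)$ span. If $\delta\le1/\log n$, the span bound is $O(\lambda\log n)$.*

*Proof.* For bounded $n$, use Theorem 6. Otherwise, for $K_0\le K\le n^\alpha$, define an *attempt with guess $K$* as follows.

Start with $A_1=P$ and $K_1=K$. While $|A_j|>n^{1/(2k)}$, apply Lemma 7 to $(A_j,K_j)$ to obtain $A_{j+1}$, and set $K_{j+1}=\min\{2^{K_j},\lfloor n^\alpha\rfloor\}$. The lemma applies because $K_j\le n^\alpha\le|A_j|^{\alpha_0}$. Solve the last set by the recursion of Theorem 6 with $m=n^{1/(2k)}$ and $c\ge2k$. This costs $O(n)$ work and has error at most $1/n$. Return its hull if it has at most $K$ vertices. *Reject* if it has more, if a call aborted, or if at most $d$ points remain.

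There are $O(\log^*n)$ iterations, and $O(1)$ if $K\ge\log n$. Also $\sum1/K_j=O(1/K)$ and $\sum K_j^{-2}=O(K^{-2})$. The sizes $|A_j|$ decrease geometrically, and $|A_{j+1}|\log K_{j+1}\le|A_j|$. So the work is always $O(n\log n)$, and it is $O(n\log K)$ except with probability $O(1/K)$.

A vertex of $P$ is a vertex of every $A_j$ that contains it. By (ii), the expected number of vertices lost is $O(h/K^2)$. There are two cases.

- If $h\le K$, then except with probability $O(1/K)$ no vertex is lost and, by (iii), no call aborts. The attempt returns the hull.
- If $h>K$ and the last hull is computed correctly, acceptance requires losing at least $h-K$ vertices. Since $h/(h-K)\le K+1$, Markov's inequality bounds this probability by $O(1/K)$.

Begin with $K=\lceil b/\delta\rceil$ for a large constant $b$, and square $K$ after each rejection. The failure probabilities sum to at most $\delta/3$.

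If the guess reaches $n^\alpha$, instead make $O(1+\log(1/\delta)/\log n)$ parallel attempts with $K=\lfloor n^\alpha\rfloor$ and take the majority outcome. This has error at most $\delta/3$, span $O(\log n)$, and work $O(n\log(n/\delta))$. If it rejects too, run Theorem 6, amplified to error $\delta/3$.

Barring these failures, the last step occurs only when $h>n^\alpha$, and hence $d\le3$. There are $O(\lambda)$ guesses, their logarithms grow geometrically, and none exceeds $\max\{\lceil b/\delta\rceil,h^2\}$. In particular, a guess reaches $n^\alpha$ only if $\log n=O(\log(h/\delta))$. The bounds follow. ∎

## 6 Lower Bounds

In this section, every call errs with probability exactly $p\in(0,1/2)$.

**Distinguishing Two Inputs.** We use a standard change-of-measure argument. Suppose that two inputs agree on all tests outside a set $\mathcal T$. Suppose also that some event has probability at least $3/4$ on the first and at most $\beta\le1/4$ on the second.

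Let $\mu$ be the expected number of calls in $\mathcal T$ on the first input. By the chain rule, the relative entropy between the two runs is at most $\mu(1-2p)\ln\frac{1-p}{p}$. By data processing, it is at least $\frac34\ln\frac1\beta-\ln2\ge\frac14\ln\frac1\beta$. Thus

$$\mu=\Omega(\log(1/\beta)).\tag{3}$$

The same proof applies to a coupled pair of random inputs, by including the pair in the probability space.

**Theorem 9.** *Let $\delta\le1/4$ and let $n$ be large. All inputs below consist of $n$ points in general position in $\mathbb R^d$.*

*(a) Let $d+2\le h\le n$. Suppose an algorithm uses Boolean primitives of bounded arity and has error at most $\delta$ on every input with at most $h$ vertices. Then it makes $\Omega(n\log(h/\delta))$ expected calls on some such input.*

*(b) Let $d$ be odd. An algorithm that uses only orientation tests and has error at most $\delta$ on every input makes $\Omega(n^k\log(1/\delta))$ expected calls on some input.*

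Part (a) also covers guarantees of the form in Theorem 8, since we may stop an algorithm when it exhausts its work bound.

*Proof.* (a) We may assume $h\le n/2$. Fix $h$ points in convex and general position. Let $B$ consist of $d+1$ of them, and let $U$ be the rest. Form an input array $X$ by putting these points at uniformly random distinct positions. Fill the other positions with independent uniform points of $\operatorname{conv}B$. For $v\in U$, form $X_v$ by replacing $v$ with one more such point.

Let $E_v$ be the event that the output's vertices are exactly the positions of the fixed points other than $v$. On $X_v$, it has probability at least $3/4$. On $X$, the events $E_v$ are disjoint errors, so one of them has probability at most $\delta/|U|$. For this $v$, (3) shows that $\Omega(\log(h/\delta))$ expected calls on $X_v$ involve the former position of $v$.

Given $X_v$, that position is uniform among the $n-h+1$ randomly filled positions, independently of the run. Each call involves $O(1)$ positions, so the bound follows.

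(b) We adapt Erickson's construction [10] on the curve $\omega(x)=(x,\dots,x^{d-1},x^{d+1})$. For $x_0<\dots<x_d$, the orientation determinant is the Vandermonde determinant times $\sum x_i$. For a set $F$ of $d$ parameters, an affine equation of the hyperplane through $\omega(F)$ restricts on the curve to

$$\psi_F(y)=\Bigl(y+\sum_{x\in F}x\Bigr)\prod_{x\in F}(y-x),$$

since this polynomial has no $y^d$ term.

Let $\theta=1/(8d+8)$ and $r=\lfloor (n-2)/4\rfloor$. The base input has parameters $j+\theta$ and $j+2\theta$ for the integers $|j|\le r$. Pad it to size $n$ with parameters $j+\theta$ for $j>r$.

There are $\Omega(n^k)$ sets $J$ of $k+1$ distinct integers in $[-r,r]$ with sum zero. Let $U_J$ be the $2k+2=d+1$ points belonging to $J$. Form a second input by moving them to $j-2\theta^2$ and $j-\theta^2$, which preserves the order of all parameters.

In both inputs, the offsets of any $d+1$ parameters from their integers sum to at most $1/4$ in absolute value. So an orientation can change only if these integers sum to zero. The offset sum is then positive in the base input. It stays positive if any of the points is unmoved, since $\theta>2d\theta^2$. For $U_J$ it becomes negative. Hence both inputs are in general position, and they differ only in the orientation of $U_J$.

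Let $x'<x$ be one pair in $U_J$, and put $F=U_J\setminus\{x\}$. The roots of $\psi_F$ form pairs within distance $1/2$ of the integers of $J$. So $\psi_F$ is positive at every parameter outside $U_J$, while $\psi_F(x)$ has the sign of $\sum U_J$. Thus $F$ is a facet of the base input but not of the second input.

By (3), each $U_J$ is tested $\Omega(\log(1/\delta))$ times in expectation on the base input. Summing over $J$ proves (b). ∎

## 7 Discussion

We have shown that noise-tolerant hulls can be computed in logarithmic span with exclusive reads in every fixed dimension. In 2D and 3D, the optimal work is $\Theta(n\log(h/\delta))$ for $2^{-n}\le\delta\le1/4$.

Two gaps remain. For even $d\ge4$, the high-probability work bound of Theorem 6 exceeds the worst-case output size by a factor of $\log n$, and we do not prove this factor necessary. We also leave open whether the factors $\lambda$ and $\log^*n$ in the span of Theorem 8 can be removed.

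## A Deferred Details for Failure Sweeping

### A.1 Proof of Lemma 1

Let $V=\bigcup\mathcal F$, and reject if $|V|\le d$. Choose distinct points $b_0,\dots,b_d\in V$ and a member $f_0=\{c_0,\dots,c_{d-1}\}$. In homogeneous coordinates, put

$$o=\sum_i\theta^{di}b_i,\qquad z=\sum_j\theta^jc_j,$$

where $\theta>0$ is sufficiently small. The *cone* of a member is the cone over it with apex $o$. We accept if the following hold.

1. Every ridge of a member lies in exactly two members.
2. Whenever $f$ and $f'$ share a ridge, the point of $f'\setminus f$ is on the same side of $\operatorname{aff}f$ as $o$.
3. The point $z$ lies in no cone other than that of $f_0$.

These conditions need $O(|\mathcal F|)$ orientations, each of the form ($d$ points, $o$) or (ridge, $o$, $z$). Expand such a determinant multilinearly. Its terms have distinct powers of $\theta$, and a term vanishes exactly when an input index repeats. Some term has no repetition: in the second form, choose $c_j$ outside the ridge and then $b_i$ outside these $d$ points. Hence the determinant is nonzero, and its sign is one orientation test, selected from the indices alone.

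The true facet list passes, because $o$ is interior to $\operatorname{conv}V$ and $z$ is in the relative interior of $f_0$.

Conversely, suppose that $\mathcal F$ passes. Take $o$ as the origin, and let $\ell_f$ be the linear function equal to $1$ on $f$. If $f$ and $f'$ share a ridge $e$, then $\ell_f-\ell_{f'}$ vanishes on $\operatorname{span}e$. By condition 2, it is positive at $f\setminus e$ and negative at $f'\setminus e$. So the two cones lie on opposite sides of $\operatorname{span}e$.

The hyperplanes $\operatorname{span}e$ are distinct, since no $d$ input points are coplanar with $o$. Consider a segment that crosses them one at a time. At each crossing, it either enters and leaves no cone, or it leaves one cone and enters its neighbor. By condition 3, every point off these hyperplanes therefore lies in exactly one cone.

Along such a segment, consider the function equal to $\ell_f$ in the cone of $f$. Near each transition it equals $\max\{\ell_f,\ell_{f'}\}$, so it is convex. A segment from the cone of $f$ to a point $y$ in the cone of $g$ thus gives $\ell_f(y)\le\ell_g(y)$. Letting $y$ tend to a point $x\in g$ gives $\ell_f(x)\le1$.

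So every member is a facet of $V$. By condition 1 and the connectivity of the facet graph, every facet is a member. ∎

### A.2 Proof of Lemma 2

Remove duplicates, and group the candidates by each of their ridges. If $e$ is a ridge of a true facet, the other points of $Y$ lie in a wedge of angle less than $\pi$ around $\operatorname{aff}e$. The orientation of $(e,x,x')$ then linearly orders the candidates $e\cup\{x\}$, and the two true facets are first and last.

For every ridge, run a minimum and a maximum tournament with this comparison, and join the two winners by an edge. At a false ridge the winners may be arbitrary, but neither is a true facet. Hence the true facets form exactly one connected component. Compute the components and apply Lemma 1 to all of them. Return the one that passes and whose union is the vertex set of $Y$.

We use tournaments with few rounds, following Valiant [20]. In round $i\ge0$, divide the survivors into groups of $g_i=2^{\lceil(3/2)^i\rceil}$, compare all pairs in each group reliably, and keep one winner per group.

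The product of the earlier group sizes is at least $g_i^2/16$. So a list of initial length $j$ needs $O(j/g_i)$ comparisons in round $i$, and $O(j)$ in total. Round $i$ has EREW span $O(\log g_i+\log\log m)$. We stop once $g_i\ge j$, so the total span is $O(\log m)$. ∎

## B Deferred Details for Our Convex Hull Algorithm

### B.1 Proof of Lemma 4

**The Search Structure.** We use the method of Dobkin and Lipton [8], as do [14, 18]. Let $F_d$ consist of the affine functions defining the hyperplanes. For $j=d,\dots,1$, write each member of $F_j$ as $u\,x_j+v(x_1,\dots,x_{j-1})$. Let $F_{j-1}$ consist of all the functions $v$ and, for each pair of members, $uv'-u'v$. All coefficients are bounded-degree polynomials in the coordinates of $O(1)$ input points. Determine reliably the signs of all the $u$ and of the constants in $F_0$.

The signs of $F_{j-1}$ at a point $q$ determine the order, with ties, of the roots $-v(q)/u$ for $u\ne0$. The position of $q_j$ among these roots then determines the signs of $F_j$. We can find this position by binary search on the monotone questions "$q_j\ge$ root" and "$q_j>$ root", each of which is an algebraic test.

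So $d$ searches determine the sign vector. They have $m^{O(\beta)}$ possible outcome sequences. We tabulate the orders and sign vectors for all of them with $O(1)$ bulk steps.

Noisy binary search [11] locates one of $r$ positions with error $\eta$ in $O(\log(r/\eta))$ steps. Hence a query takes $D=O(\beta\log m)$ tests for error $m^{-\beta}$, where the constant depends only on $d$ and $p$. Unroll this procedure into a complete binary decision tree of depth $D$. Each node finds its label by simulating the procedure on its own string of answers, using a private copy of the tables. This costs $O(\log m)$ span and $m^{O(\beta)}$ work.

It remains to send $M$ independent queries down this tree with exclusive accesses. We estimate the loads by sampling, an idea used for noise-free searching in [13, 19].

**Replicating the Tree.** Let $\mu_v$ be the expected number of queries that visit node $v$. With probability $2^{-D}$, each query makes a trial run on a private copy of the tree. W.h.p. there are $O(2^{-D}M+\log m)$ trials. Let $x_v$ count the trials that visit $v$. For a large constant $b$, Chernoff bounds give, w.h.p. for all $v$,

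$$\mu_v\le e_v:=2^{D+1}(x_v+b\log m).$$

On each level, $\sum e_v=O(M+4^D\log m)$.

Let $\hat e_v$ be $e_v$ rounded up to a power of two. Put $r_v=\hat e_v$ at the root, and $r_w=\max\{\hat e_w,r_v/4\}$ for each child $w$ of $v$. Since $e_w\le e_v$, we have $r_v/r_w\in\{1,2,4\}$. The sum of the $r_w$ on a level is at most $2\sum e_w$ plus half the sum on the previous level. So it is also $O(M+4^D\log m)$.

By segmented broadcast, create *stations* $(v,j)$ for $0\le j<r_v$, each with a copy of the label of $v$. A query starts at a uniformly random root station. If its test at $(v,j)$ selects the child $w$, it moves to $(w,\lfloor jr_w/r_v\rfloor)$. Given its path in the tree, its station at each node is uniform.

**Routing the Queries.** Each station keeps a linked queue, and the initial queues are formed by sorting. Processors are attached to queries. In one step, the head of each nonempty queue performs its test, unlinks itself, and notifies its successor. It then joins its next queue in one of four substeps, chosen by $j\bmod4$. Stations that feed the same station have different residues, so all accesses are exclusive.

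We bound the delay by Valiant's argument [21]. Draw the answers for each query in advance, so that the routes are fixed and independent. Two routes that meet and then separate never meet again. A query at depth $i$ in step $\tau$ has *lag* $\tau-i$.

Suppose that a query $x$ waits with lag $\ell$. Then another query is served with lag $\ell$ on the route of $x$. Consider the last step in which some query $y$ is served with lag $\ell$ on this route. We have $y\ne x$, because $x$ has greater lag after waiting. If $y$ stayed on the route, its next station would serve a query with lag $\ell$ one step later. So $y$ leaves the route or finishes, and we charge the wait to it. Each query is charged at most once.

Thus the delay of $x$ is at most the number of other routes that meet its own. Given the route of $x$, this is a sum of independent indicators with mean at most $\sum_v\mu_v/r_v\le D+1$, where $v$ ranges over its path. It is $O(\log m)$ w.h.p.

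All queries therefore finish in $O(\log m)$ steps w.h.p., with total work $O((M+4^D\log m)\log m)$. For failure probability $m^{-c}$, repeat the search $O(c/\beta)$ times and take the majority outcome for each point. Choosing $a$ large in terms of $d$ and $p$ proves the lemma. ∎

### B.2 Proof of Lemma 5

**Sampling.** Choose $\gamma>0$ small in terms of $d,p,\varepsilon$, with $t=(1-\varepsilon)/\gamma$ an integer. Put $\rho_i=m^{i\gamma-1}$ and $\sigma=m^{-\varepsilon/2}$. Fix $B\subseteq S$ with $d+1$ points. A *$\rho$-sample* of a set contains $B$ and each other point independently with probability $\rho$.

Let $Q$ be a $\sigma$-sample of $S$. A *chain* is a sequence $B=R_0\subseteq\dots\subseteq R_t$, where $R_t$ is a $(\rho_t/\sigma)$-sample of $Q$, and $R_i$ is an $m^{-\gamma}$-sample of $R_{i+1}$ for $1\le i<t$. We draw $\Theta(\log m)$ chains independently and use $Q$ to select one. This is a form of Reif and Sen's polling [18].

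Write $w_X(f)=|\operatorname{cap}(f)\cap X|$. Let $X$ be $R_{i+1}$, $Q$, or $S$, and let $\rho_X$ be $\rho_{i+1}$, $\sigma$, or $1$, respectively. W.h.p., for every chain and every facet $f$ of $R_i$,

$$|X|=O(\rho_Xm),\qquad w_X(f)=O\bigl((\rho_X/\rho_i)\log m\bigr).\tag{4}$$

The first bound is a Chernoff bound, and it implies the second for $i=0$. For $i\ge1$, an oriented $d$-subset with $w$ points of $X$ beyond it is a facet of $R_i$ with probability at most $(1-\rho_i/\rho_X)^w$. A union bound over the $O(m^d)$ subsets gives (4).

Chernoff bounds also give, w.h.p., $|Q\setminus B|\le2\sigma m$ and $w_S(f)\le2w_Q(f)/\sigma+O(\sigma^{-1}\log m)$ for all oriented $d$-subsets. The last term is at most $m^\varepsilon\le1/\rho_i$ for large $m$. Summing over the facets of $R_i$, we obtain

$$\sum_f\bigl(w_S(f)+1/\rho_i\bigr)^k\le2^k\Phi_i,\qquad\text{where }\ \Phi_i=\sum_f\bigl(w_Q(f)/\sigma+1/\rho_i\bigr)^k.\tag{5}$$

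**Choosing a Chain.** Fix such a $Q$. We claim that $E[\Phi_i]\le C_0m^k$, where $C_0$ depends only on $d$. For $i=0$, this follows from the bound on $|Q|$. For $i\ge1$, we use the standard exponential-decay argument [3, 6].

Put $\pi=\rho_i/\sigma$. Consider an oriented $d$-subset $f$ of $Q$ with $w$ points of $Q$ beyond it, none of them in $B$. It is a facet of $R_i$ with probability $\pi^{|f\setminus B|}(1-\pi)^w$. Since $(1-\pi)e^{\pi/2}\le1-\pi/2$,

$$E\sum_fe^{\pi w/2}\le2^d\,E[\text{number of facets of a }(\pi/2)\text{-sample of }Q]=O_d\bigl((\rho_im)^k\bigr).$$

The term of $f$ in $\Phi_i$ is $\rho_i^{-k}(1+\pi(w+d))^k=O_d(\rho_i^{-k}e^{\pi w/2})$. This proves the claim.

By Markov's inequality, each chain has $\Phi_t+\frac1t\sum_{i<t}\Phi_i\le4C_0m^k$ with probability at least $1/2$. We select the chain minimizing this quantity, so it meets the bound w.h.p. In particular, all its $\Phi_i$ are $O(m^k)$.

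Take $R=R_t$. By (1) and (4), $m_Z=O(m^\varepsilon\log m)\le m^{2\varepsilon}$. By (1) and (5),

$$\sum_Zm_Z^k\le d!\,(d+2)^k\,2^k\cdot4C_0\,m^k=:Cm^k.$$

The constant $C$ depends only on $d$.

**Processing a Chain.** A *pass over $X$*, for $X\in\{Q,S\}$, computes the following for $i=0,\dots,t$: the facets of $R_i$, their caps in $X$, and a witness in $R_i$ for each point of $X$ interior to $\operatorname{conv}R_i$. We make a pass over $Q$ for every chain, which gives the $\Phi_i$. We then make one pass over $S$ for the selected chain.

Stage $0$ needs $O(|X|)$ reliable tests. To go from $i$ to $i+1$, build the cells $Z$ of $R_i$ in $X$ and put $T_Z=Z\cap R_{i+1}$. By (4), $|T_Z|\le m^{2\gamma}$. Then proceed as follows.

1. Test each point of $Z$ against each simplex spanned by other points of $T_Z$. By Lemma 3(b), this finds all missing witnesses, and so identifies the vertices of $R_{i+1}$.
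2. Apply Lemma 2 to all $d$-subsets of all the $T_Z$. By Lemma 3(a), this gives the facets of $R_{i+1}$.
3. For each such facet $g$ and each $Z$ with $g\subseteq T_Z$, list $Z\cap\operatorname{cap}(g)$. By Lemma 3(a), the union of these lists is $X\cap\operatorname{cap}(g)$. Any point of $B\setminus g$ identifies the inner side of $g$.

These steps use only orientation tests. There are $O((\rho_im)^k)$ cells, each with $O((\rho_X/\rho_i)\log m)$ points. So the number of records is at most

$$m^{k+O(\gamma)}\rho_i^{k-1}\rho_X.$$

If $X=Q$ or $k\ge2$, this is at most $m^{k-\varepsilon/4}$ for small $\gamma$. All such passes together take $O(\log m)$ span and $O(m^k\log m)$ work.

**The Pass over $S$ for $d\le3$.** Here $k=1$, and the facets of each $R_i$ are known from the pass over $Q$. At each stage there are $O(m^{1-\varepsilon})$ cells. By (1) and (5), their total size is $O(m)$.

Assign each facet $g$ of $R_{i+1}$ to one cell whose cone contains its normal. By Lemma 3(a), it suffices to examine the pairs $(g,Z)$ with $g\subseteq T_Z$. Cone membership is a fixed semialgebraic condition on $O(1)$ points, so each pair needs $O(1)$ reliable algebraic tests.

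In each cell, apply Lemma 4 with $\beta=6\gamma$ to the points of $Z$ and the hyperplanes spanned by $T_Z$. For each row of the table, precompute a witness in $T_Z$, if there is one. Also precompute the list of facets assigned to $Z$ whose caps contain a point with that sign vector. Each point then copies the data of its row.

This replaces Steps 1 and 3. Since each facet is assigned only once, the copied lists have total length $\sum_gw_S(g)=O(m)$, by (5). The work is

$$O(m\log m)+m^{1-\varepsilon+O(\gamma)}=O(m\log m)$$

for small $\gamma$, and the span is $O(\log m)$. There are $t=O(1)$ stages.

Finally, in every dimension, we build the cells of $R_t$ in $S$ with $O(1)$ bulk steps on $O(m^k)$ records. ∎

## C Deferred Details for Our Output-Sensitive Algorithm

We prove Lemma 7. Put $s=K^{k+2}$, $\eta=1/(sK)$, and $\xi=N^{1/(8d)}$. We take $K_0$ large. We take $\alpha_0$ small enough that each of the finitely many fixed powers of $K$ below is at most $\sqrt\xi$.

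**Low-Confidence Location.** To locate $A$ among $K^{O(1)}$ hyperplanes, divide it into groups of $m=K^b$ points, for a large constant $b$. Broadcast the hyperplanes and apply Lemma 4 in each group, with $\beta=1/(2a)$. This takes $O(\log N)$ span and $O(N\log K)$ work, including a scan of every table row. Each point receives a wrong sign vector with probability at most $\eta$.

**Target Facets.** Fix $B\subseteq A$ with $d+1$ points, and let $o$ be its centroid. For $B\subseteq G\subseteq A$, the facets of $G$ correspond to the vertices of the polytope

$$G^\circ=\{u:\langle u,x-o\rangle\le1\text{ for all }x\in G\}.$$

For $q\in A$, let $u_G$ lexicographically maximize $(\langle u,q-o\rangle,u_1,\dots,u_d)$ over $G^\circ$, and let $f_G(q)$ be the corresponding facet. We need two facts.

**(F1)** $q\in\operatorname{conv}(\{o\}\cup f_A(q))$. By optimality, $q-o$ is a nonnegative combination of the vectors $x-o$ with $x\in f_A(q)$. The coefficients sum to $\langle u_A,q-o\rangle\le1$.

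**(F2)** If $f_G(q)\ne f_A(q)$, then some point of $f_A(q)$ is beyond $f_G(q)$. Otherwise $u_G$ would satisfy all constraints that are tight at $u_A$. A short move from $u_A$ toward $u_G$ would then stay in $A^\circ$ and improve the objective.

Choose $q_1,\dots,q_s$ independently and uniformly from $A$. The *targets* are the facets $f_A(q_i)$.

**Finding the Targets.** Give every point weight $1$, and let $W$ denote the current total weight. Run $L=16d^2$ rounds of the following steps.

1. Sample each point of weight $w$ with probability $\min\{1,\xi^2w/W\}$. Abort if more than $2\xi^2$ points are chosen. Let $G$ be the sample together with $B$.
2. Compute the facets of $G$ by testing all its $d$-subsets. Find each $f_G(q_i)$ by comparing all pairs of facets. Use tests that are reliable in $N$. This involves $O(s|G|^{d+1})=O(\sqrt N)$ records.
3. Locate $A$ among these $s$ facets with low confidence. Each point reported beyond some facet picks one such facet and repeats that orientation test. It halts as soon as the answer "beneath" leads by $\Theta(\log K)$. If it has not halted after $\Theta(\log N)$ repetitions, it multiplies its weight by $\xi$.

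An asymmetric test like the one in Step 3 is also used in [15].

Call a point a *violator* if it is beyond some $f_G(q_i)$. By the gambler's ruin formula, a violator has its weight multiplied with probability at least $1-2\eta$. A non-violator enters the repeated test with probability at most $\eta$, and then makes $O(\log K)$ expected repetitions. By a Chernoff bound, its weight is multiplied with probability at most $N^{-2}$.

An open halfspace of weight $w$ is missed by the sample with probability at most $e^{-\xi^2w/W}$. Take a union bound over the $O(N^d)$ halfspaces spanned by $A$. Except with probability $O(1/N)$, the violators have total weight $O(sW\xi^{-2}\log N)\le W/\xi$.

So, except with probability $O(1/N)$, the total weight at most doubles in each round and stays at most $2^LN$. Each round then has $O(N/\xi)$ violators, whose repeated tests cost $O(N)$ work. The repeated tests of the non-violators cost $O(\eta N\log K)$ in expectation. By Markov's inequality, they cost $O(N\log K)$ except with probability $O(\eta)$. In all cases, a round takes $O(\log N)$ span and $O(N\log N)$ work.

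For each round and each $i$ whose target is not found in that round, designate one violator in $f_A(q_i)$, using (F2). All designated points have their weights multiplied, except with probability $2sL\eta=O(1/K)$. If a target were missed in all $L$ rounds, one of its $d$ points would then reach weight $\xi^{L/d}=N^2>2^LN$, a contradiction. So all targets are found, except with probability $O(1/K)$.

**Discarding Points.** Let $V$ consist of $B$ and the points of all facets $f_G(q_i)$ found in any round, so $|V|=O(s)$. Compute the facets of $V$ by brute force, with tests reliable in $N$. Locate $A$ among them with low confidence, and discard each point reported beneath all of them. Abort if more than $N/K$ points remain. Together with the bounds above, this proves (i).

A vertex of $A$ is not interior to $\operatorname{conv}V$, whatever subset $V$ was produced. So it is discarded with probability at most $\eta+O(1/N)=O(K^{-2})$. This proves (ii).

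For (iii), partition $A$ into $O(K^k)$ classes according to $f_A(q)$. A class containing a fraction $\mu$ of the points contains no $q_i$ with probability $(1-\mu)^s$. Since $\mu(1-\mu)^s\le1/s$, the expected number of points in such classes is $O(NK^k/s)=O(N/K^2)$.

If all targets are found, (F1) puts every other point in $\operatorname{conv}V$. By general position, such a point is interior to $\operatorname{conv}V$ or belongs to $V$. Hence every point that remains is in a missed class, belongs to $V$, or was located incorrectly. The expected number of points of these three kinds is $O(N/K^2)$. Markov's inequality and the failure bounds above show that the procedure aborts with probability $O(1/K)$. ∎
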